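# Predicting Most of a Discrete Optimal Transport Plan Between Independent Points: $n^{1/2+o(1)}$ Candidates per Point in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse solvers for discrete optimal transport (OT), such as the auxiliary measure method of An, Lei and Gu, guess the support of the optimal plan before solving for it. We determine how well the support can be guessed from the laws of the points. Consider $n$ sources and $n$ targets of equal mass, with independent positions, arbitrary laws and an arbitrary cost, and break ties lexicographically. We prove that there is a rule, which looks only at the two endpoints of a pair, that in expectation selects $n^{3/2}(\log n/\eta)^{O(1)}$ pairs and captures all but a fraction $\eta$ of the exact optimal plan. Nothing is assumed about dimension, smoothness or moments. The exponent $3/2$ is optimal, already on the line, and capturing the entire plan can require $\Omega(n^2)$ pairs. The theorem extends to unequal deterministic masses. For i.i.d. absolutely continuous sources, fixed targets and squared Euclidean cost, the candidates can be read from auxiliary power diagrams. Our polylogarithmic factor is large, so the results are asymptotic.

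**Keywords:** Optimal transport, Sparsity, Auxiliary measure, Random assignment, Expander graph

## 1 Introduction

The Kantorovich problem between two measures with $n$ atoms has $n^2$ unknowns, but it has a solution with fewer than $2n$ nonzero entries. Many solvers therefore choose a set of candidate pairs and restrict the linear program (LP) to it. This presupposes that the optimal pairs can be located, at least roughly, before the problem is solved.

**Sparse Discrete OT Problem** An, Lei and Gu [2] predict the support with an auxiliary measure $\mu$. In their first strategy, $\mu$ is the law from which the sources were drawn. They compute semi-discrete OT maps from $\mu$ to the two discrete measures, overlay the power diagrams, and enlarge the result by nearest neighbours. Their theorem bounds the *cost* of the resulting plan. It leaves open how much the underlying laws reveal about the *support* of the optimal plan.

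**The Prediction Problem** Fix the targets, and suppose that we know $\mu$ and one source $x$, but not the other $n-1$ sources. How long must a list of targets be in order to contain the partner of $x$?

On the line the partner is given by the rank of $x$, which fluctuates by $\sqrt n$. In high dimension one might expect much worse. The empirical measure is far from $\mu$, so stability estimates say little. Moreover, replacing a single point can change every pair of the plan. It is conceivable that each partner is spread over almost all targets.

**The Proposed Method** We show that this does not happen: up to logarithmic factors, the line is the worst case. We select a pair when its conditional probability of being used, given its two endpoints, exceeds a threshold. For fixed targets and i.i.d. sources, such pairs can be found by locating $x$ in power diagrams fitted to independent auxiliary samples from $\mu$.

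**Contribution** **(i)** For independent positions, deterministic masses and any cost, we bound the number of candidates needed to capture all but $\eta$ of the optimal plan in expectation (Thm. 1). For the assignment problem it is $\sqrt n(\log n/\eta)^{O(1)}$ per point on average. **(ii)** For fixed targets, the partner of a source has conditional entropy at most $\frac12\log n+O(\log\log n)$ on average. For two i.i.d. samples with a unique optimal assignment, the expected plan has mutual information at least $\frac12\log n-O(\log\log n)$ (Cor. 1). **(iii)** For i.i.d. absolutely continuous sources, fixed targets of equal mass and squared Euclidean cost, we give an auxiliary measure algorithm with a support guarantee (Thm. 2). **(iv)** We show that the exponent is sharp, that some loss of mass is unavoidable, and that ranking the targets by the population semi-discrete potential can require $\Omega(n)$ candidates per point (Props. 1–3).

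## 2 Related Work

Candidate sets are used in the multiscale methods of Oberman and Ruan [19] and Schmitzer [21], and in nearest neighbour pools [13]. Schmitzer's shielding condition certifies that a restricted optimum is global. Johnson and Steinerberger [12] bound the degrees in the support of an optimal plan. These works do not bound the uncertainty in the location of the support.

That uncertainty is understood in special models. For i.i.d. uniform cost entries, the optimal assignment uses only the $O(\log n)$ cheapest entries of each row with high probability [9]. Aldous [1] found the limiting law of the rank of a matched entry. In Euclidean space, stability and regularity estimates [7,10,16] control the distance between discrete and continuous solutions. They need assumptions on the measures and deteriorate with the dimension. Expected plans between samples are studied as minibatch OT [8], and Jeon [11] obtains error asymptotics for them in the semi-discrete case. We know of no earlier bound of $o(n)$ candidates per point that holds for all laws and costs.

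In stochastic matching [3,4], a sparse subgraph is chosen before a random graph is revealed. Behnezhad, Derakhshan and Hajiaghayi [3] use the union of optimal matchings of independent realizations, and our algorithm follows the same sampling idea. Their goal is a matching of nearly optimal value, which need not share edges with a given optimum. The power diagram attached to one auxiliary sample is the partition used by Ndiaye [18] for conformal prediction.

Our proof uses Marton's coupling inequality [17]. It also borrows three ideas, which we reprove in the form needed: extracting an expander by maximizing a density ratio [15,22], pruning an expander [20], and describing a large object approximately by a small sample [6,14].

## 3 Optimal Transport Theory

**Discrete OT Problem** Let $\nu_1=\sum_{i=1}^m\nu^1_i\delta_{x_i}$ and $\nu_2=\sum_{j=1}^n\nu^2_j\delta_{y_j}$ be probability measures with positive masses on measurable spaces $X$ and $Y$. Let $c:X\times Y\to\mathbb R$ be measurable. The Kantorovich problem is

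$$\min_{\pi\ge0}\sum_{i,j}c(x_i,y_j)\pi_{ij}\qquad\text{s.t.}\quad\sum_j\pi_{ij}=\nu_i^1,\quad\sum_i\pi_{ij}=\nu_j^2. \tag{1}$$

We write $\hat\pi$ for its solution. If there are several, we take the lexicographically smallest in a fixed order of the entries.

**Definition 1 (Independent Instance).** *An instance is* independent *if the masses are deterministic and the $m+n$ positions are independent, with arbitrary and possibly different laws. Atoms with constant positions may be declared* fixed*; all others are* random*. The* noise level *is*

$$\theta=\max\Big\{\text{largest mass of an atom},\ \Big(\sum_{\text{random atoms}}\text{mass}^2\Big)^{1/2}\Big\}.$$

For uniform masses, $\theta=\sqrt{1/m+1/n}$ if all atoms are random. If the targets are fixed, then $\theta=\max\{1/n,1/\sqrt m\}$.

**Definition 2 (Sparsity Pattern).** *A* pattern *is a deterministic family of measurable sets $S_{ij}\subset X\times Y$. It selects the pair $(i,j)$, written $s_{ij}=1$, if $(x_i,y_j)\in S_{ij}$, and otherwise $s_{ij}=0$. Its* density *and* missed mass *are*

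$$\mathbb E\sum_{i,j}\nu^1_i\nu^2_j\,s_{ij}\qquad\text{and}\qquad\mathbb E\sum_{i,j}\hat\pi_{ij}(1-s_{ij}).$$

For uniform masses, the density is the expected fraction of the $mn$ pairs that are selected. A pattern may depend on the laws, the cost and the fixed atoms. The matrix built in [2] also depends on the whole realized sample, so our results do not analyze that particular heuristic.

**Prediction of the Support** Define

$$p_{ij}(x,y)=\frac{\mathbb E[\hat\pi_{ij}\mid x_i=x,\ y_j=y]}{\nu^1_i\nu^2_j}.$$

**Theorem 1.** *Consider any independent instance, with any measurable real cost, and let $0<\eta\le1$. Put $L=\log(4/\theta)$, $C_0=2\cdot10^4$ and*

$$K_\eta=\frac1\theta\Big(\frac{\eta}{C_0L}\Big)^{72}.$$

*The pattern $S_{ij}=\{p_{ij}\ge K_\eta\}$ has density at most $\theta\,(C_0L/\eta)^{72}$ and missed mass at most $\eta$.*

The density bound is Markov's inequality, because $\sum\nu^1_i\nu^2_j\,\mathbb Ep_{ij}=1$. The bound on the missed mass is proved in the supplement, along the following lines.

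Suppose that rarely used pairs carry much of the plan. Then they contain an expander. On this expander the dual potential can be replaced by a sketch that depends on few of its values. The sketch can be resampled by changing very few atoms, and changing few atoms moves little mass across any level set of the difference of potentials. Together with expansion, this shows that if the sketch is concentrated at scale $\tau$, then it is concentrated at scale $\tau/2$. The step loses nothing and can be repeated indefinitely, which is why the range of the costs does not enter. In the limit most of the expander is tight for one potential. For generic costs it is then a forest, which is too small to carry the mass.

**Assignment Problem** For $m=n$ and uniform masses, $\hat\pi$ is given by a permutation $T$. Below, $C$ denotes absolute constants.

**Corollary 1.** *Consider an independent instance with $m=n\ge3$ and uniform masses.*

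1. *Some pattern selects at most $n^{3/2}(C\log n/\eta)^{72}$ pairs in expectation and misses mass at most $\eta$.*
2. *If the targets are fixed, the conditional Shannon entropies satisfy*
$$\frac1n\sum_iH\big(T(i)\mid x_i\big)\le\tfrac12\log n+C\log\log n.$$
3. *Suppose that all $x_i$ have law $\mu$, all $y_j$ have law $\nu$, and the optimal assignment is almost surely unique. Then the expected plan $\bar\pi_n=\mathbb E\frac1n\sum_i\delta_{(x_i,y_{T(i)})}$ satisfies*
$$\tfrac12\log n-C\log\log n\le\mathrm{KL}(\bar\pi_n\,\|\,\mu\otimes\nu)\le\log n.$$

*Proof.* Declare all atoms random, so that $\theta=\sqrt{2/n}$. Part 1 is Thm. 1.

Now draw an instance, and then a pair $(i,j)$ from $\hat\pi$. By Thm. 1, $p_{ij}<K_\eta$ has probability at most $\eta$, for every $\eta$. Hence

$$\mathbb E\log p_{ij}\ge\int_0^1\log K_\eta\,d\eta=\log(1/\theta)-72\log(C_0L)-72.$$

In part 2, $p_{ij}=n\Pr(T(i)=j\mid x_i)$. In part 3, exchangeability shows that all $p_{ij}$ equal the density of $\bar\pi_n$ with respect to $\mu\otimes\nu$, and this density is at most $n$. Both claims follow. ∎

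## 4 Computational Algorithms

In this section $c(x,y)=\|x-y\|^2$ on $\mathbb R^d$. The $n\ge2$ targets are fixed, distinct and of mass $1/n$. The $m=Bn$ sources, with $B$ an integer, have mass $1/m$ and are i.i.d. from an absolutely continuous $\mu$.

The vertices of the feasible set of (1) are then maps $[m]\to[n]$. The costs of two different maps differ by a nonconstant affine function of the sources. So the optimal map $T$ is almost surely unique.

### 4.1 Auxiliary Power Diagrams

Draw auxiliary points $x_2',\dots,x_m'$ from $\mu$. For each $j$ put

$$h_j=\max_{T'}\sum_{i=2}^m\langle x_i',y_{T'(i)}\rangle,$$

where $T'$ sends $B-1$ points to $y_j$ and $B$ points to every other target. The height vector $h$ defines the power diagram

$$W_j(h)=\{x:\langle x,y_j\rangle+h_j\ge\langle x,y_l\rangle+h_l\ \ \forall l\in[n]\}.$$

If $x$ is added to the auxiliary sample, the best total score with $x$ sent to $y_j$ is $\langle x,y_j\rangle+h_j$. Thus the cell containing $x$ names its optimal partner, as in [18].

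### 4.2 Estimating the Sparsity Matrix

Before seeing the sources, compute height vectors $h^1,\dots,h^k$ from independent auxiliary samples. Given the sources, set $s_{ij}=1$ if $x_i\in W_j(h^a)$ for some $a\le k$. Almost surely each row has at most $k$ nonzero entries.

**Theorem 2.** *Under the assumptions of this section, let $0<\eta\le 1$ and*

$$k\ge\max\{1,\ n/\sqrt m\}\,(C\log n/\eta)^{73}.$$

*Then the expected fraction of sources with $s_{iT(i)}=0$ is at most $\eta$, whatever $d$, $\mu$ and the targets are.*

*Proof.* Given $x_i$, the true partner and the $k$ predictions are i.i.d. with probabilities $q_j=p_{ij}/n$. The probability of a miss is therefore $\mathbb E\sum_jq_j(1-q_j)^k$. The terms with $p_{ij}<K_{\eta/2}$ contribute at most $\eta/2$, by Thm. 1 and exchangeability. The others contribute at most $\exp(-kK_{\eta/2}/n)$. This is at most $\eta/2$, since $n\theta=\max\{1,n/\sqrt m\}$ and $L\le\log4n$. ∎

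The diagrams occupy $kn$ numbers and serve every later sample from $\mu$. Computing them costs more than solving one instance, so we claim no speed-up for a single instance.

## 5 Examples

All three examples use the squared Euclidean cost and uniform masses.

### 5.1 The Exponent Is Sharp

**Proposition 1.** *Let $m=Bn$ sources be i.i.d. uniform on $[0,1]$, and fix targets $y_1<\dots<y_n$. Every pattern with missed mass at most $1/2$ has density at least $\theta/C$, where $\theta=\max\{1/n,1/\sqrt m\}$.*

*Proof.* The optimal map is monotone. Given $x_i=x$, the rank of $x_i$ is $1+\mathrm{Bin}(m-1,x)$. Each value has probability at most $C/\sqrt{mx(1-x)}$, and each target corresponds to $B$ values. Hence

$$p_{ij}\le\min\Big\{n,\ C\sqrt{m/(x(1-x))}\Big\}. \tag{2}$$

Sources outside $[1/8,7/8]$ carry expected mass $1/4$. For the others $p_{ij}\le C/\theta$, so capturing a further mass $1/4$ requires density at least $\theta/(4C)$. ∎

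For $m=n$, the bound (2) also holds for independent uniform targets, by conditioning on them. Integrating its logarithm shows that the coefficients $\frac12$ in Cor. 1 are optimal.

### 5.2 Some Mass Must Be Missed

**Proposition 2.** *For every odd $n=m\ge3$ there is an independent instance in $\mathbb R^5$ with the following property. Every pattern that contains the whole support of $\hat\pi$ with probability at least $1/2$ has density at least $1/8$.*

*Proof.* Write $n=2k+1$. Take the circles $\Gamma_1=\{(u,0,0)\}$ and $\Gamma_2=\{(0,u,2)\}$ in $\mathbb R^2\times\mathbb R^2\times\mathbb R$, where $\|u\|=1$. Put $k+1$ uniform sources and $k$ uniform targets on $\Gamma_1$. Put $k$ uniform sources and $k+1$ uniform targets on $\Gamma_2$.

A pair costs at most $4$ within a circle and exactly $6$ across. By a swap, the optimal assignment has exactly one crossing pair $(I,J)$. It is almost surely unique, because the functions $\langle x_i,y_j\rangle$ for pairs within a circle are analytic and, together with the constants, linearly independent. Hence $(I,J)$ is uniform over $(k+1)^2$ possibilities.

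Rotating either circle does not change the cost matrix. So for each possible crossing pair $(i,j)$, the event $(I,J)=(i,j)$ is independent of $(x_i,y_j)$. A pattern of density $\beta$ therefore selects $(I,J)$ with probability at most $\beta n^2/(k+1)^2\le4\beta$. ∎

### 5.3 The Population Potential Is Not Enough

A simpler predictor would solve the semi-discrete problem from $\mu$ to $\nu_2$ once, and rank the targets for $x$ by the score $\langle x,y_j\rangle+h_j$.

**Proposition 3.** *For even $n=m\to\infty$ there are laws $\mu$ and fixed targets in $\mathbb R^{n/2+1}$ with the following property. With probability tending to one, $(1/4-o(1))n$ of the i.i.d. sources have at least $(1/(2e)-o(1))n$ targets ranked ahead of their optimal partner. This holds for every optimal population height vector.*

*Proof.* Let $n=2k$ and let $e_0,\dots,e_k$ be orthonormal. The targets are $y_j=(j/k)e_0$ and $z_l=2e_0+e_l$, for $j,l\in[k]$. With probability $1/2$, a source is $\xi e_0$ with $\xi$ uniform on $[0,1]$. Otherwise it is $-e_0+5e_l$, with a uniformly random *type* $l$.

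If a source of type $l$ is present, then $z_l$ receives such a source. Otherwise a swap would raise the total inner product by at least $5-4$. The remaining sources and targets interact only through the coordinate $e_0$, so they are matched monotonically.

In the population problem, the same argument sends type $l$ to $z_l$ and $\xi e_0$ to $y_{\lceil k\xi\rceil}$. This forces $h_j-h_{j+1}=j/k^2$. So the score of $y_j$ is strictly decreasing in $j$ for $j>k\xi$.

In the sample there are $k+o(k)$ typed sources, of $(1-1/e)k+o(k)$ distinct types. The surplus $k/e+o(k)$ occupies the lowest targets $y_j$. Hence each source $\xi e_0$ with $\xi\le1/2$ is sent to $y_j$ with $j=k\xi+k/e+o(k)$. All targets between $y_{\lceil k\xi\rceil}$ and $y_j$ are ranked ahead of $y_j$. ∎

## 6 Conclusions

For independent points of equal mass and any cost, all but a fixed small fraction of the optimal assignment lies, in expectation, among $n^{3/2+o(1)}$ pairs that can be recognized from their endpoints. The line shows that the exponent is optimal. The power $72$ of the logarithm has not been optimized and makes the bound uninformative at practical sizes. It remains open whether the logarithms can be removed, and what the true dependence on $\eta$ is.

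## Supplement: Proof of Theorem 1

Since $\theta\le\sqrt2$, we have $L\ge1$. Put

$$A=\lceil10^4L/\eta\rceil,\qquad\gamma=A^{-12},\qquad K=\gamma^6/\theta.$$

Then $K\ge K_\eta$, so it suffices to bound the mass carried by pairs with $p_{ij}<K$.

### S1 Reduction to a Finite Model

In a *finite model*, each atom independently takes one of finitely many states, each of positive probability. A fixed atom has one state. A *vertex* is an atom together with a state. An *outcome* $\omega$ is the set of vertices that occur, and $P$ is its law.

Let $w_v$ be the mass of the atom of $v$, and put $\sigma(v)=w_vP(v\in\omega)$. Thus $\sigma(v)\le w_v\le\theta$, and $\sigma$ has total mass $2$.

An *edge* $e=(x,y)$ joins a source vertex to a target vertex and has an arbitrary real cost $c(e)$. Let $\pi^\omega$ be the plan $\hat\pi$ of the outcome $\omega$, extended by zero to all edges. Write

$$\bar\pi(e)=\mathbb E\,\pi^\omega(e)=p(e)\sigma(x)\sigma(y).$$

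Call $e$ *light* if $p(e)\le K$.

**Theorem 3.** *In every finite model, the light edges have total $\bar\pi$-mass at most $\eta$.*

*Proof of Thm. 1 from Thm. 3.* Draw $N$ independent copies of the position of each random atom, and let the atom choose one of them uniformly. Given the copies, this is a finite model with the same $\theta$. Let $p^N_{ij}$ be its value of $p$ on the edge joining the first copies of $x_i$ and $y_j$. The copies are exchangeable, so Thm. 3 gives

$$\sum_{i,j}\nu^1_i\nu^2_j\,\mathbb E\big[p^N_{ij}\mathbf 1\{p^N_{ij}<K\}\big]\le\eta.$$

Given these two first copies, $p_{ij}^N$ is an average of bounded terms with mean $p_{ij}$. Two terms are independent unless they use the same copy of another random atom. This happens for at most a fraction $(m+n)/N$ of the pairs of terms. Hence $p^N_{ij}\to p_{ij}$ in mean square.

The function $z\mathbf 1\{z<K\}$ is lower semicontinuous on $[0,\infty)$. Fatou's lemma along a subsequence therefore gives the same inequality for $p_{ij}$. Its left side is the missed mass of $\{p_{ij}\ge K\}$. ∎

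From now on we fix a finite model and **suppose that the light edges have mass greater than $\eta$**.

We may assume that no cycle of edges has alternating cost sum zero. Indeed, add $\varepsilon^l$ to the cost of the $l$-th entry $(i,j)$. For small $\varepsilon>0$, this makes each of the finitely many plans $\pi^\omega$ the unique optimum. A further small generic perturbation of the edge costs leaves these plans unchanged.

By LP duality, each outcome has a potential $g_\omega:\omega\to\mathbb R$ with

$$g_\omega(x)\ge g_\omega(y)-c(x,y)\quad(x,y\in\omega),\qquad\text{with equality if }\pi^\omega(x,y)>0. \tag{3}$$

Fix one for each $\omega$. Let $\rho(\omega,\omega')$ be the total mass of the atoms whose states differ in $\omega$ and $\omega'$.

**Lemma 1 (Flow Across a Level).** *Let $\delta=g_\omega-g_{\omega'}$ on $\omega\cap\omega'$, and let $\lambda\in\mathbb R$. The edges $(x,y)$ inside $\omega\cap\omega'$ with $\delta(x)>\lambda\ge\delta(y)$ have $\pi^{\omega'}$-mass at most $\rho(\omega,\omega')$.*

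*Proof.* Let $S=\{v\in\omega\cap\omega':\delta(v)>\lambda\}$. The net flow

$$\pi(x\in S,y\notin S)-\pi(x\notin S,y\in S)$$

is the source mass of $S$ minus its target mass. So it is the same for both plans.

By (3), an edge inside $\omega\cap\omega'$ has $\delta(x)\le\delta(y)$ if $\pi^\omega$ uses it, and $\delta(x)\ge\delta(y)$ if $\pi^{\omega'}$ uses it. Hence $\pi^\omega(x\in S,y\notin S)$ is at most the mass of the changed targets. Likewise, $\pi^{\omega'}(x\notin S,y\in S)$ is at most the mass of the changed sources. It follows that $\pi^{\omega'}(x\in S,y\notin S)\le\rho(\omega,\omega')$. ∎

### S2 An Expander of Light Edges

Let $\mathcal E(S)$ be the $\bar\pi$-mass of the light edges inside a vertex set $S$. Choose a nonempty set $U$ maximizing $\mathcal E(S)/\sigma(S)^{1+1/A}$. Let $E$ be the set of light edges inside $U$. Put $M=\mathcal E(U)$ and $\bar\sigma=\sigma/\sigma(U)$.

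We use three independent random objects:

- an outcome $\omega\sim P$;
- a vertex $v\in U$ with law $\bar\sigma$;
- a *used edge* $(\omega',e)$, where $e=(x,y)\in E$, drawn with probability $P(\omega')\pi^{\omega'}(e)/M$.

In particular, $e$ has law $\bar\pi/M$ on $E$.

**Lemma 2 (Expansion).** *We have $M\ge\sigma(U)/A$ and $K\sigma(U)\ge1/A$. For each $u\in U$,*

$$\bar\sigma(u)\le\Pr(u\in e)\le A\bar\sigma(u). \tag{4}$$

*For each $S\subset U$ with $z=\bar\sigma(S)$,*

$$\Pr(e\text{ has exactly one endpoint in }S)\ge2z(1-z)/A. \tag{5}$$

*Proof.* Let $\kappa=1/A$. Comparing $U$ with the set of all vertices, and using lightness, gives

$$\tfrac\eta4\,\sigma(U)^{1+\kappa}\le M\le K\sigma(U)^2.$$

Hence $\sigma(U)^{1-\kappa}\ge\eta\theta/4\ge\exp(-L/\eta)$, and so $\sigma(U)^\kappa\ge1/2$. Therefore $K\sigma(U)\ge M/\sigma(U)\ge\eta/8\ge1/A$.

By maximality, $\mathcal E(S)\le z^{1+\kappa}M$ for $S\subset U$. Taking $S=U\setminus\{u\}$ gives the lower bound in (4). The upper bound holds because all edges at $u$ together have $\bar\pi$-mass $\sigma(u)$.

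The probability in (5) is at least $1-z^{1+\kappa}-(1-z)^{1+\kappa}$. Now apply the inequality $z^\kappa\le1-\kappa(1-z)$ to $z$ and to $1-z$. ∎

### S3 A Sketch of the Potential

Choose a set $R$ of target vertices in $U$. For each target $y\in U$, choose sources $x_{y,1},\dots,x_{y,s}\in U$, where $s=3/\gamma$. Let $g_0$ be a constant below all values of all $g_\omega$, and put $Z=R\cap\omega$. The *sketch* is

$$\hat g_\omega(x)=\max\Big\{g_0,\ \max_{y\in Z}\big[g_\omega(y)-c(x,y)\big]\Big\},\qquad
\hat g_\omega(y)=\min_{l\le s}\big[\hat g_\omega(x_{y,l})+c(x_{y,l},y)\big].$$

It is defined at every vertex of $U$, whether or not that vertex occurs in $\omega$. By (3), $\hat g_\omega(x)\le g_\omega(x)$ for each source $x\in\omega\cap U$. Call a target $y\in\omega\cap U$ *bad* if $\hat g_\omega(y)<g_\omega(y)$.

Put $r=3\gamma^{-3}K\sigma(U)$. By Lemma 2, $1\le r\le6\gamma^3/\theta$.

**Lemma 3 (Choice of the Sketch).** *The set $R$ and the sources $x_{y,l}$ can be chosen so that*

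$$\mathbb E|Z|\le r,\qquad\mathbb E\sum_{y\text{ bad}}w_y\le\gamma M,\qquad\Pr\big(\hat g_\omega(y)-c(e)>\hat g_\omega(x)\big)\le\gamma. \tag{6}$$

*Proof.* Choose them independently at random. Put $y$ in $R$ with probability $q_y=\gamma^{-3}Kw_y\le1$. Draw each $x_{y,l}$ from the law of the source of $e$, given that its target is $y$. We bound the averages of the three quantities in (6).

The first average is at most $\gamma^{-3}K\sigma(U)=r/3$.

For the second, fix $\omega$ and a source $x\in U$. Say that $y\in\omega\cap U$ *beats* $x$ if $g_\omega(y)-c(x,y)>\hat g_\omega(x)$. List the targets of $\omega\cap U$ in decreasing order of $g_\omega(y)-c(x,y)$. A target beats $x$ only if no earlier target is in $R$. Hence

$$\mathbb E_R\sum_{y\text{ beats }x}q_y\le\sum_yq_y\prod_{y'\text{ before }y}(1-q_{y'})\le1.$$

A target $y$ is bad exactly when it beats some $x_{y,l}$. By (4), $x_{y,l}$ equals a given $x$ with probability at most $K\sigma(x)\sigma(y)/(M\bar\sigma(y))\le AK\sigma(x)$. So the second average is at most

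$$sA\gamma^3\sigma(U)\le3A^2\gamma^2M\le\gamma M/3.$$

For the third, condition on $\omega$, $R$ and the target $y$ of $e$. Then $x,x_{y,1},\dots,x_{y,s}$ are i.i.d. The event says that $x$ is the strict minimizer of $\hat g_\omega(\cdot)+c(\cdot,y)$ among them. Its probability is at most $1/(s+1)\le\gamma/3$.

Each quantity exceeds three times its average with probability less than $1/3$, so a suitable choice exists. ∎

Fix such a choice. A *centering* is any real function $t$ of the outcome. Given $t$, write

$$G_v(\omega)=\hat g_\omega(v)-t(\omega),\qquad G_e^+=G_x,\qquad G_e^-=G_y-c(e).$$

The last bound in (6) says that $\Pr(G_e^-(\omega)>G^+_e(\omega))\le\gamma$.

### S4 Resampling the Sketch

We use Marton's inequality [17], [5, Ch. 8]. If $P_1$ is a product measure on a finite product space and $P_2\ll P_1$, then there is a coupling with

$$\sum_l\Pr(\text{coordinate }l\text{ differs})^2\le\tfrac12\mathrm{KL}(P_2\|P_1).$$

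Let $\mathcal W$ be the Wasserstein distance of order one for the metric $\rho$. The Cauchy–Schwarz inequality over the random atoms gives

$$\mathcal W(P_1,P_2)\le\theta\sqrt{\mathrm{KL}(P_2\|P_1)/2}. \tag{7}$$

A *query* is a pair $(u,\lambda)\in U\times\mathbb R$. An outcome *answers* it by saying whether $G_u>\lambda$.

**Lemma 4 (Cheap Resampling).** *Fix a centering. To each outcome $\omega'$ attach finitely many queries with nonnegative weights, of total weight at most $2$ on average under $P$. Then there is a triple $(\omega',\omega,\tilde\omega)$ of outcomes, each of law $P$, such that:*

1. *$\omega$ is independent of $\omega'$;*
2. *$\mathbb E\rho(\tilde\omega,\omega')\le\gamma M$;*
3. *the queries of $\omega'$ that $\omega$ and $\tilde\omega$ answer differently have expected weight at most $\gamma$.*

*Proof.* For an outcome $\omega$, put $z_0=g_0-t(\omega)$, and $z_y=g_\omega(y)-t(\omega)$ for $y\in Z$. Given $Z$, the answer to a query is determined by comparisons of the form $z_y>\zeta$, with $y\in Z\cup\{0\}$. There are at most $s$ thresholds $\zeta$ for each $y$, and they depend only on $y$ and the query.

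Give each threshold the $P$-average weight of its query. For each $y$ this defines a finitely supported measure $\Theta_y$ on $\mathbb R$ of mass at most $2s$. Put

$$F_y=\Big\lfloor\frac{2r}\gamma\,\Theta_y\big((-\infty,z_y)\big)\Big\rfloor,\qquad F=(F_y)_{y\in Z\cup\{0\}}.$$

The value $F_y$ decides the comparisons with $z_y$, except for thresholds of $\Theta_y$-mass at most $\gamma/(2r)$. So $(Z,F)$ determines all answers, except for queries of average weight at most $(|Z|+1)\gamma/(2r)$. The expectation of this bound is at most $\gamma$.

Each $F_y$ takes at most $12r/\gamma^2+1\le4/\theta$ values. Hence

$$H(F\mid Z)\le(r+1)L\le2rA.$$

Let $P_Z$ and $P_{Z,F}$ be the conditional laws of the outcome. The law $P_Z$ is a product measure. If an atom takes a state in $R$ with probability $\beta$, its marginals under $P$ and $P_Z$ are at expected total variation distance at most $2\beta$. Thus $\mathbb E\,\mathcal W(P,P_Z)\le2\theta r$. By (7) and Jensen's inequality, $\mathbb E\,\mathcal W(P_Z,P_{Z,F})\le\theta\sqrt{rA}$. Altogether,

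$$\mathbb E\,\mathcal W(P,P_{Z,F})\le3A\theta r=9A\gamma^3\sigma(U)\le9A^2\gamma^3M\le\gamma M.$$

Now draw $\omega$ and $\omega'$ independently, and compute $(Z,F)$ from $\omega$. Draw $\tilde\omega$, given $\omega'$, from an optimal coupling of $P$ and $P_{Z,F}$. Then $\tilde\omega$ has law $P$, and parts 1 and 2 hold. Part 3 holds because $\omega$ and $\tilde\omega$ share $(Z,F)$, which is independent of $\omega'$. ∎

We return to the three independent objects of Sec. S2. For a centering $t'$, the *contact value* of the used edge is

$$\xi=g_{\omega'}(x)-t'(\omega')=g_{\omega'}(y)-c(e)-t'(\omega').$$

Let $J_e(\omega)$ be the interval with endpoints $G^-_e(\omega)$ and $G_e^+(\omega)$. We write $|\cdot|$ for the length of an interval.

**Lemma 5 (Bottleneck).** *For any centerings $t,t'$, possibly different, and any $\tau>0$,*

$$\mathbb E\,\big|J_e(\omega)\cap[\xi-4\tau,\xi+4\tau]\big|\le40\gamma\tau.$$

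*Proof.* By Fubini's theorem, it suffices to show that, for each $\lambda$, the probability that exactly one of $G_e^\pm(\omega)$ exceeds $\xi+\lambda$ is at most $5\gamma$. The case $G_e^->G_e^+$ contributes at most $\gamma$ by (6). The other case has probability

$$\frac1M\,\mathbb E\sum_{e\in E}\pi^{\omega'}(e)\,\mathbf 1\{G_e^-(\omega)\le\xi+\lambda<G_e^+(\omega)\}, \tag{8}$$

where $\omega$ and $\omega'$ are now independent with law $P$.

Apply Lemma 4 to the queries $(x,\xi+\lambda)$ and $(y,\xi+\lambda+c(e))$, each with weight $\pi^{\omega'}(e)/M$. Replacing $\omega$ by $\tilde\omega$ changes (8) by at most $\gamma$.

After this replacement, the edges with an endpoint outside $\tilde\omega$ have $\pi^{\omega'}$-mass at most $\rho(\tilde\omega,\omega')$. They contribute at most $\gamma$. The edges whose target is bad for $\tilde\omega$ contribute at most $\gamma$ by (6). Every other edge that is counted satisfies

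$$g_{\tilde\omega}(y)-g_{\omega'}(y)\ \le\ \lambda+t(\tilde\omega)-t'(\omega')\ <\ g_{\tilde\omega}(x)-g_{\omega'}(x).$$

By Lemma 1 these contribute at most $\gamma$. So (8) is at most $4\gamma$. ∎

Put $f=\sqrt\gamma=A^{-6}$, and take $t'=t$. Call the used edge *anchored* if each of the four events

$$\{G_e^+(\omega)\ge\xi\},\quad\{G_e^+(\omega)\le\xi\},\quad\{G_e^-(\omega)\ge\xi\},\quad\{G_e^-(\omega)\le\xi\}$$

has probability greater than $f$ over $\omega$.

**Lemma 6 (Anchoring).** *For every centering, the used edge is anchored with probability at least $1-8Af$.*

*Proof.* For $u\in U$, let $I_u$ be the interval of numbers $z$ with $P(G_u\ge z)>2f$ and $P(G_u\le z)>2f$. Then $P(G_u\notin I_u)\le4f$.

We first show that this remains true on average for vertices that occur in the outcome. Since $G_u$ takes finitely many values, two queries decide whether $G_u\in I_u$. Apply Lemma 4 with these two queries, each of weight $w_u/\sigma(U)$, for every $u\in\omega'\cap U$. For the resulting triple,

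$$\mathbb E\sum_{u\in\tilde\omega\cap U}w_u\mathbf 1\{G_u(\tilde\omega)\notin I_u\}\le\gamma M+\gamma\sigma(U)+\mathbb E\sum_{u\in\omega'\cap U}w_u\mathbf 1\{G_u(\omega)\notin I_u\}.$$

By independence, the last term is at most $4f\sigma(U)$. So the left side is at most $6AfM$. It involves only one outcome, of law $P$, and a plan carries mass $w_u$ at $u$. Hence the used edge satisfies

$$G_x(\omega')\in I_x\quad\text{and}\quad G_y(\omega')\in I_y$$

except with probability $6Af$.

Next, by (6), its target is bad for $\omega'$ with probability at most $\gamma$. Otherwise

$$G_e^+(\omega')\le\xi\le G_e^-(\omega').$$

Finally, by (6) and Markov's inequality, $e$ satisfies $P(G_e^->G_e^+)\le f$ except with probability $\gamma/f=f$.

Suppose that all three properties hold. The first two give $P(G_e^+\le\xi)>2f$ and $P(G_e^-\ge\xi)>2f$. The third then gives $P(G_e^-\le\xi)>f$ and $P(G_e^+\ge\xi)>f$. The total failure probability is at most $6Af+\gamma+f\le8Af$. ∎

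### S5 Concentration at Every Scale

For a centering $t$ and a scale $\tau>0$, put

$$D_u=D_u(t,\tau)=\min_{a\in\mathbb R}\ \mathbb E\min\{1,|G_u(\omega)-a|/\tau\}.$$

Let $a_u$ be a minimizer. Then $P(|G_u-a_u|\ge\tau)\le D_u$. Write $a_e^+=a_x$ and $a_e^-=a_y-c(e)$.

Call $\tau$ *admissible* if some centering satisfies

$$\bar\sigma\{u:D_u(t,\tau)\le A^{-10}\}\ge\tfrac12. \tag{9}$$

Every sufficiently large $\tau$ is admissible, because the model is finite.

**Lemma 7 (Spreading).** *If $t$ and $\tau$ satisfy (9), and $\xi$ is defined with $t'=t$, then*

$$\Pr\big(|G_v(\omega)-a_v|>\tau\big)\le11A^{-4}, \tag{10}$$

$$\Pr\big(|\xi-a_e^+|\le\tau\text{ and }|\xi-a_e^-|\le\tau\big)\ge1-11A^{-3}. \tag{11}$$

*Proof.* On an anchored edge, $D_x\le f$ implies $|\xi-a_e^+|\le\tau$, and $D_y\le f$ implies $|\xi-a_e^-|\le\tau$.

Suppose that the edge is anchored and $D_x\le f$. The function $\chi(z)=\min\{1,|z-a_x|/\tau\}$ is $1/\tau$-Lipschitz and is constant outside $[\xi-2\tau,\xi+2\tau]$. Therefore

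$$D_y\le\mathbb E_\omega\chi(G_e^-)\le D_x+\tau^{-1}\,\mathbb E_\omega\big|J_e\cap[\xi-4\tau,\xi+4\tau]\big|.$$

The symmetric bound holds if $D_y\le f$. Put $\tilde D_u=\min\{1,D_u/f\}$. Lemmas 5 and 6 give

$$\mathbb E|\tilde D_x-\tilde D_y|\le8Af+40\gamma/f\le9A^{-5}.$$

Let $\beta=\bar\sigma\{u:D_u>f\}$. For $A^{-4}\le\lambda<1$, the set $\{\tilde D_u>\lambda\}$ has measure between $\beta$ and $1/2$, by (9). By (5), $e$ crosses it with probability at least $\beta/A$. Integrating over $\lambda$ gives $(1-A^{-4})\beta/A\le9A^{-5}$. So $\beta\le10A^{-4}$.

The probability in (10) is at most $\beta+f$. By (4) and Lemma 6, the event in (11) fails with probability at most $A\beta+8Af$. ∎

**Lemma 8 (Halving).** *If $\tau$ is admissible, then so is $\tau/2$.*

*Proof.* Let $t$, $a$ and $\xi$ be as in Lemma 7.

*Step 1: deterministic windows.* Let $E_1$ consist of the edges $e$ for which the event in (11) has conditional probability at least $1/2$ given $e$. Then $\Pr(e\notin E_1)\le22A^{-3}$, and $|a_e^+-a_e^-|\le2\tau$ on $E_1$.

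On that event, $[a_x-3\tau,a_x+3\tau]\subset[\xi-4\tau,\xi+4\tau]$. Let $t^*$ be any centering, with associated $G^*$ and $J^*$. Apply Lemma 5 with $t^*$ for $\omega$ and $t$ for $\omega'$. Since $\omega$ is independent of the used edge,

$$\mathbb E\Big[\mathbf 1_{E_1}(e)\,\big|J^*_e(\omega)\cap[a_x-3\tau,a_x+3\tau]\big|\Big]\le80\gamma\tau. \tag{12}$$

*Step 2: a more accurate reference.* For an outcome $\omega_0$, put $b_u=G_u(\omega_0)$, $b_e^+=b_x$ and $b_e^-=b_y-c(e)$. Let $E_2$ consist of the edges of $E_1$ both of whose endpoints satisfy $|b_u-a_u|\le\tau$. On $E_2$, both $b_e^\pm$ lie within $3\tau$ of $a_x$.

Let $\omega_0\sim P$. By (4) and (10), the mean of $\Pr(e\notin E_2)$ is at most $33A^{-3}$. By (12) with $t^*=t$, the mean of $\mathbb E[\mathbf 1_{E_2}|b_e^+-b_e^-|]$ is at most $80\gamma\tau$. We can therefore fix $\omega_0$ with

$$\Pr(e\notin E_2)\le66A^{-3},\qquad\mathbb E\big[\mathbf 1_{E_2}|b_e^+-b_e^-|\big]\le160\gamma\tau. \tag{13}$$

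*Step 3: pruning.* Let $\mathrm{cut}(S)$ be the probability that $e$ lies in $E_2$ and has exactly one endpoint in $S$. Choose $S_0\subset U$ maximizing

$$\bar\sigma(S)/(4A)-\mathrm{cut}(S)$$

subject to $\bar\sigma(S)\le3/4$. The maximum is nonnegative, because the empty set is allowed. On the other hand, (5) and (13) give $\mathrm{cut}(S_0)\ge\bar\sigma(S_0)/(2A)-66A^{-3}$. Hence $\bar\sigma(S_0)\le264A^{-2}\le1/4$.

Put $U'=U\setminus S_0$. If $S\subset U'$ and $\bar\sigma(S)\le1/2$, then comparing $S_0\cup S$ with $S_0$ gives

$$\Pr(e\in E_2\text{ joins }S\text{ to }U'\setminus S)\ \ge\ \mathrm{cut}(S_0\cup S)-\mathrm{cut}(S_0)\ \ge\ \frac{\bar\sigma(S)}{4A}. \tag{14}$$

*Step 4: recentering.* Let $t^*(\omega)$ be a median of $\hat g_\omega(u)-b_u$ over $u\in U'$, with weights $\bar\sigma$. Let $\phi_u(\omega)$ be $(G^*_u(\omega)-b_u)/\tau$, truncated to $[-1,1]$. For $e\in E_2$ we have $|b_x-a_x|\le\tau$, and so

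$$\tau|\phi_x-\phi_y|\le|b_e^+-b_e^-|+\big|J^*_e\cap[a_x-3\tau,a_x+3\tau]\big|.$$

By (12) and (13), $\mathbb E[\mathbf 1_{E_2}|\phi_x-\phi_y|]\le240\gamma$.

For every $\omega$ and $\lambda>0$, the subsets $\{\phi_u>\lambda\}$ and $\{\phi_u<-\lambda\}$ of $U'$ have measure at most $1/2$. Apply (14) to them and integrate over $\lambda$. This gives

$$\sum_{u\in U'}\bar\sigma(u)\,\mathbb E|\phi_u|\le960A\gamma.$$

Now $D_u(t^*,\tau/2)\le2\,\mathbb E|\phi_u|$. By Markov's inequality, the vertices of $U'$ with $D_u(t^*,\tau/2)>A^{-10}$ have measure at most $1920A^{11}\gamma=1920/A\le1/4$. Since $\bar\sigma(U')\ge3/4$, the pair $(t^*,\tau/2)$ satisfies (9). ∎

### S6 Proof of Theorem 3

By Lemma 8, there are arbitrarily small admissible scales $\tau$. For each of them, (11) provides numbers $a_u$ such that the set

$$E_\tau=\{(x,y)\in E:\ |c(x,y)+a_x-a_y|\le2\tau\}$$

has $\bar\pi$-mass at least $M/2$.

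A cycle in $E_\tau$ has alternating cost sum at most $2\tau|U|$ in absolute value. There are finitely many cycles, and none has sum zero. So $E_\tau$ is a forest when $\tau$ is small enough.

Root its components, and charge each edge to its endpoint $u$ farther from the root. Each vertex is charged at most once. A light edge at $u$ has mass at most $K\theta\sigma(u)$. Hence

$$\frac M2\le\bar\pi(E_\tau)\le K\theta\,\sigma(U)\le\gamma^6AM<\frac M2.$$

This contradiction proves Thm. 3, and with it Thm. 1. ∎
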